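# Bernoulli bandits that end at the first failure: when a single machine is optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** One of finitely many Bernoulli machines is chosen at each stage, and discounted rewards accumulate until the first failure. We give a necessary and sufficient condition on the discount sequence for a single machine to be optimal under every independent prior. The condition is strictly weaker than the superregularity assumed by Berry and Fristedt. For arbitrary discounting and independent machines, the best single machine earns at least half the optimal payoff, and this constant is best possible. Both results extend to negatively dependent machines. Throughout, the generating function of the discount sequence is assumed finite on $[0,1)$.

*Keywords:* many-armed bandit, success run, stay-on-a-winner, discount sequence.

## 1. Introduction

A decision maker in a Bernoulli bandit problem chooses repeatedly among machines whose success probabilities are uncertain. The form of an optimal strategy depends both on the prior and on the discounting. For the classical problem, see Berry [2] on staying with a winner, Berry and Fristedt [3] on general discount sequences, and Gittins [6] on geometric ones.

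Berry and Viscusi [5] studied the version in which the first failure ends the trial. Their main theorem states that, for independent machines and geometric discounting over a finite or infinite horizon, it is optimal to use one machine throughout. They proved the same for a single terminal reward under any prior, and gave a discount sequence for which switching is better. The closest later work is that of Berry and Fristedt [4]. They extended the theorem for independent machines to superregular, or log-concave, discount sequences, and showed that it can fail outside this class.

Dependent machines have since been studied as a model of recommendation to a user who may leave. In the undiscounted problem, Ben-Porat et al. [1] show that a two-point joint prior can make a switch necessary. Keinan and Ben-Porat [7] show that optimal strategies eventually stop switching when the prior has finite, suitably separated support.

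We answer two questions for independent or negatively dependent machines. Exactly which discount sequences make a single machine optimal for every such prior? For the remaining sequences, how much can switching gain?

Section 3 allows arbitrary discounting. We show that switching can at most double the payoff, however many machines there are, and that the factor 2 is sharp. We also show that a known machine is optimal against several competitors if and only if it is optimal against each one separately.

Section 4 contains the main theorem, which is the necessary and sufficient condition. Under this condition we also find every optimal strategy, apart from trivial cases. The condition covers superregular sequences, some nonincreasing sequences that are not superregular, and all sequences whose rewards fall between stages $L$ and $2L$, whatever their sizes. A sequence can satisfy it although one of its tails does not. The usual backward induction over stages is therefore unavailable, and our proof instead removes one machine at a time.

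## 2. Statement of the problem

There are $m\ge2$ machines, with success probabilities $p_1,\dots,p_m$ having joint distribution $F$. Given these probabilities, all observations are independent. Machine $i$ is *known* if $p_i$ is almost surely constant, and *unknown* otherwise.

The decision maker receives $\alpha_k\ge0$ if the first $k$ observations are successes. A *discount sequence* $A=(\alpha_1,\alpha_2,\dots)$ is assumed to be nonzero and to satisfy
$$\sum_{k\ge1}\alpha_kx^k<\infty\qquad(0\le x<1). \tag{2.1}$$
Every bounded sequence satisfies (2.1). The *horizon* is $N=\sup\{k:\alpha_k>0\}\le\infty$. For integers $d\ge0$, put
$$f_d(x)=\sum_{k\ge1}\alpha_{d+k}x^k .$$
For $d<N$, this is a continuous increasing map of $[0,1]$ into $[0,\infty]$, with $f_d(0)=0$ and $f_d'>0$ on $(0,1)$. For $d\ge N$ it vanishes.

Only histories without a failure require a decision, so a strategy $\sigma$ is a sequence of machines. Randomized strategies are mixtures of these and can be ignored. If $\sigma$ uses Machine $i$ at $n_i(k)$ of the first $k$ stages, its expected payoff is
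$$V(\sigma)=\sum_{k\ge1}\alpha_k\,E\prod_i p_i^{\,n_i(k)} .$$
Exclusive use of Machine $i$ yields $V_i=Ef_0(p_i)$. Write
$$V^\circ=\max_iV_i,\qquad V^*=\sup_\sigma V(\sigma).$$
If $V^\circ$ is $0$ or $\infty$, then $V^*=V^\circ$.

Our assumption on the prior is
$$E\prod_ip_i^{\,n_i}\le\prod_iEp_i^{\,n_i}\qquad\text{for all integers }n_i\ge0. \tag{2.2}$$
It holds for independent machines. By integration, it also holds for machines that are negatively dependent in the sense that
$$P(p_i>x_i\text{ for all }i)\le\prod_iP(p_i>x_i)\qquad\text{for all real }x_1,\dots,x_m$$
(cf. Lehmann [8]). Under (2.2), replacing $F$ by the product of its marginals preserves every $V_i$ and decreases no $V(\sigma)$. We may therefore assume independence when proving upper bounds.

We use the familiar device of calibrating against a known machine (cf. [3, 6]). Fix $c\in(0,1]$ with $f_0(c)<\infty$, and adjoin Machine 0 with $p_0=c$. Using Machine 0 for $d$ stages and Machine $i$ thereafter yields
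$$f_0(c)+c^d\,[Ef_d(p_i)-f_d(c)]. \tag{2.3}$$
Define
$$w_k=\alpha_kc^k,\qquad W(t)=\sum_{k\ge t}w_k,\qquad W(\infty)=0,\qquad u_i(n)=E(p_i/c)^n .$$
Then $u_0\equiv1$, $u_i(0)=1$, and for independent machines
$$V(\sigma)=\sum_kw_kP_\sigma(k),\qquad\text{where } P_\sigma(k)=\prod_iu_i(n_i(k)). \tag{2.4}$$

Each $u_i$ is convex, since its second differences are $E[(p_i/c)^n(p_i/c-1)^2]$. Call Machine $i$ *rising* if $P(p_i>c)>0$. If it is not rising, then $u_i$ is nonincreasing. If it is rising, then $u_i$ is positive, tends to infinity, and is log-convex by the Cauchy–Schwarz inequality. In that case let $r_i$ be the first minimizer of $u_i$, and put
$$\theta_i=u_i(r_i)\in(0,1].$$
The sequence $u_i$ decreases strictly up to $r_i$ and is nondecreasing afterwards.

For a given strategy, the *turning time* of a rising machine is
$$\tau_i=\inf\{k\ge0:n_i(k)\ge r_i\}.$$
For other machines set $\tau_i=\infty$. In all cases,
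$$u_i(n_i(k))\le1\qquad\text{for }k<\tau_i. \tag{2.5}$$

## 3. Arbitrary discounting case

The first theorem bounds the gain from switching, uniformly in the discount sequence and the number of machines.

**Theorem 3.1.** *For every discount sequence and every prior satisfying (2.2),*
$$V^*\le2V^\circ ,$$
*with strict inequality if $0<V^\circ<\infty$. No smaller constant is valid, even for two independent machines and nonincreasing discount sequences with finite horizon.*

**Proof.** Assume independence and $0<V^\circ<\infty$. Choose $c$ so that $f_0(c)=V^\circ$. Then $\sum_kw_k=V^\circ$ and $\sum_kw_ku_i(k)=V_i\le V^\circ$.

For a rising machine define
$$U_i(n)=u_i(\max\{n,r_i\})-\theta_i,\qquad G_i(n)=1+U_i(n)/\theta_i .$$
Since $0\le U_i\le u_i-\theta_i$,
$$\sum_kw_kU_i(k)\le(1-\theta_i)V^\circ. \tag{3.1}$$
The increments of $\log G_i$ vanish up to $r_i$, and are nonnegative and nondecreasing afterwards. Thus $\log G_i$ is convex and vanishes at 0, which gives
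$$G_i(n)\le G_i(k)^{n/k}\qquad(0\le n\le k,\ k\ge1). \tag{3.2}$$
This is a variant of the convexity argument used for terminal rewards in [5].

Fix $\sigma$, and number the machines with finite turning times so that $\tau_1\le\dots\le\tau_q$. Suppose that exactly $l$ of these times are at most $k$. Using (2.5), (3.2), $G_i\ge1$ and $\sum_in_i(k)=k$, we obtain
$$
\begin{aligned}
P_\sigma(k)&\le\theta_1\cdots\theta_l\prod_{i\le l}G_i(k)^{n_i(k)/k}\\
&\le\theta_1\cdots\theta_l\Big(1+\sum_{i\le l}U_i(k)/\theta_i\Big)\\
&\le1+\sum_{i\le q}\theta_1\cdots\theta_{i-1}U_i(k).
\end{aligned}
$$
Multiply by $w_k$ and sum over $k$. By (3.1),
$$V(\sigma)\le\Big(1+\sum_{i\le q}\theta_1\cdots\theta_{i-1}(1-\theta_i)\Big)V^\circ=(2-\theta_1\cdots\theta_q)V^\circ .$$
Hence $V^*\le(2-\Theta)V^\circ$, where $\Theta>0$ is the product of the $\theta_i$ over all rising machines. Example 3.1 proves sharpness. ∎

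**Example 3.1.** For an integer $n\ge2$, let $A$ consist of $\alpha_1=1$, then $n^3$ terms equal to $n^{-2}$, and then zeros. Let $p_1=1-1/n$. Let $p_2$ equal 1 with probability $1/n$, and 0 otherwise. Then $V_1\le1+1/n=V_2$. Using Machine 1 once and Machine 2 thereafter yields $2(1-1/n)$. Therefore $V^*/V^\circ\ge2(n-1)/(n+1)$.

**Example 3.2.** Some restriction on dependence is needed. Fix $\varepsilon\in(0,1)$ and an integer $L\ge2$. Let $K$ take values in $\{1,\dots,m\}$ with $P(K\ge i)=\varepsilon^{i-1}$, and put
$$p_i=\exp(-L^{-2i-1})\,\mathbf 1\{K\ge i\}.$$
Let the only rewards be $\varepsilon^{1-i}$ at stage $L^{2i}$, for $1\le i\le m$.

Use Machine 1 through stage $L^2$, then Machine 2 through stage $L^4$, and so on. As $L\to\infty$, the payoff tends to $m$, whereas
$$V_j\to\sum_{i\le j}\varepsilon^{j-i}<(1-\varepsilon)^{-1}.$$
So without (2.2) no constant works for all $m$.

The next theorem is the principal step toward the results of Section 4.

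**Theorem 3.2.** *Let $A$ be any discount sequence, assume (2.2), and let $c\in(0,1]$ satisfy $f_0(c)<\infty$. Exclusive use of Machine 0 is optimal among all strategies for Machines $0,1,\dots,m$ if and only if*
$$Ef_d(p_i)\le f_d(c)\qquad(1\le i\le m,\ 0\le d<N). \tag{3.3}$$

**Remark.** Condition (3.3) involves one machine at a time. Machines that cannot separately improve on Machine 0 thus cannot do so together, however their uses are interleaved.

The proof rests on a lemma that removes the machine that turns last. Let $J(\sigma)$ be the set of machines other than Machine 0 that $\sigma$ uses.

**Lemma 3.3.** *Assume independence and (3.3). Suppose that $J(\sigma)$ is nonempty and that all its members have finite turning times. Let $j\in J(\sigma)$ have the largest turning time, and put $a_s=u_j(s-1)-u_j(s)$ for $1\le s\le r_j$. Let $\sigma_\infty$ result from replacing every use of Machine $j$ by Machine 0. Then there are strategies $\sigma_s$ with $J(\sigma_s)\subseteq J(\sigma)\setminus\{j\}$ such that*
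$$V(\sigma)\le\theta_jV(\sigma_\infty)+\sum_{s=1}^{r_j}a_sV(\sigma_s). \tag{3.4}$$
*The coefficients on the right are positive and sum to 1.*

**Proof.** The last assertion follows from the definitions of $r_j$ and $\theta_j$. Put $b_s=u_j(s)-u_j(s-1)\ge0$ for $s>r_j$. Below, sums involving $a_s$ run over $1\le s\le r_j$, and sums involving $b_s$ run over $s>r_j$. We have
$$u_j(n)=\theta_j+\sum_sa_s\mathbf 1\{n<s\}+\sum_sb_s\mathbf 1\{n\ge s\}. \tag{3.5}$$
For every integer $e\ge0$, interchanging summations and applying (3.3) gives
$$
\begin{aligned}
\sum_sb_sW(e+s)-\sum_sa_sW(e+s)&=\sum_{k>e}w_k[u_j(k-e)-1]\\
&=c^e[Ef_e(p_j)-f_e(c)]\le0 .
\end{aligned}\tag{3.6}
$$

Delete every use of Machine $j$ from $\sigma$ and close the gaps. If the resulting sequence is finite, continue it with Machine 0. Call this strategy $\sigma'$, and write
$$Q=P_{\sigma'},\qquad n(k)=n_j(k),\qquad d=\tau_j-r_j ,$$
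where $n_j(k)$ refers to $\sigma$. Then
$$P_\sigma(k)=Q(k-n(k))\,u_j(n(k)),\qquad P_{\sigma_\infty}(k)=Q(k-n(k)).$$

For $1\le s\le r_j$, form $\sigma_s$ from $\sigma$ by replacing the first $s$ uses of Machine $j$ by Machine 0 and deleting its later uses. Again continue with Machine 0 if necessary. Thus
$$P_{\sigma_s}(k)=Q(k-\min\{n(k),s\}).$$

By the choice of $j$, the first $d$ stages of $\sigma'$ contain at least $r_i$ uses of each $i\in J(\sigma)\setminus\{j\}$. Hence $Q$ is nondecreasing from $d$ onward. Define $H$ on the integers by $H(t)=Q(t)$ for $t\ge d$ and $H(t)=0$ for $t<d$. Since $H$ is nondecreasing, we can write
$$H(t)=\sum_{e\ge0}h_e\mathbf 1\{t\ge e\}\qquad\text{with all }h_e\ge0.$$
Consequently $\sum_kw_kH(k-s)=\sum_eh_eW(e+s)$, and (3.6) implies
$$\sum_sb_s\sum_kw_kH(k-s)\le\sum_sa_s\sum_kw_kH(k-s). \tag{3.7}$$

We need two pointwise estimates. Both use the fact that $k-n(k)$ is nondecreasing in $k$ and equals $d$ at $k=\tau_j$.

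First let $s>r_j$. If $n(k)\ge s$, then $k>\tau_j$, so $d\le k-n(k)\le k-s$. Therefore
$$Q(k-n(k))\,\mathbf 1\{n(k)\ge s\}\le H(k-s). \tag{3.8}$$

Next let $s\le r_j$. If $n(k)<s$, then $k<\tau_j$, so $k-s<k-n(k)\le d$ and $H(k-s)=0$. If $n(k)\ge s$, then $H(k-s)\le Q(k-s)=P_{\sigma_s}(k)$. In either case,
$$Q(k-n(k))\,\mathbf 1\{n(k)<s\}+H(k-s)\le P_{\sigma_s}(k). \tag{3.9}$$

Insert (3.5) into (2.4), and apply (3.8) and then (3.7). All terms are nonnegative, and we obtain
$$V(\sigma)\le\theta_jV(\sigma_\infty)+\sum_sa_s\sum_kw_k\big[Q(k-n(k))\mathbf 1\{n(k)<s\}+H(k-s)\big].$$
Now (3.9) gives (3.4). ∎

**Proof of Theorem 3.2.** Necessity follows from (2.3). For sufficiency, assume independence. We prove $V(\sigma)\le f_0(c)$ by induction on the size of $J(\sigma)$. Equality holds when this set is empty.

If some $i\in J(\sigma)$ has $\tau_i=\infty$, replace all its uses by Machine 0. By (2.5) the payoff does not decrease, and the induction hypothesis applies. Otherwise, Lemma 3.3 bounds $V(\sigma)$ by a weighted average of payoffs to which the induction hypothesis applies. ∎

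## 4. Tail-dominant discounting case

Call a discount sequence *tail-dominant* if
$$\frac{f_0'(x)}{f_d'(x)}=\frac{\sum_{k\ge1}k\,\alpha_k\,x^{k-1}}{\sum_{k\ge1}k\,\alpha_{d+k}\,x^{k-1}}\quad\text{is nondecreasing on }(0,1)\text{ for }1\le d<N. \tag{4.1}$$
This says that $f_0$ is at least as convex as each $f_d$, in the sense of Pratt [9]. The tangent inequality (4.2) below is a standard consequence of that comparison.

**Theorem 4.1.** *Fix $m\ge2$ and a discount sequence $A$. The following are equivalent.*

*(a) $A$ is tail-dominant.*

*(b) For every prior satisfying (2.2), exclusive use of any machine with $V_i=V^\circ$ is optimal.*

*(c) $V^*=V^\circ$ for every independent prior.*

*(d) $V^*=V^\circ$ whenever one machine has a two-point prior and the others are known.*

**Proof.** Clearly (b) implies (c), and (c) implies (d).

Assume (a). We may suppose that $0<V^\circ<\infty$, and choose $c$ with $f_0(c)=V^\circ$. By Theorem 3.2, (b) follows once (3.3) is verified. This is immediate if $c=1$.

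Let $c<1$ and $0\le d<N$, and put $\lambda=f_d'(c)/f_0'(c)>0$. By (4.1), the derivative of $f_d-\lambda f_0$ is nonnegative on $(0,c)$ and nonpositive on $(c,1)$. Hence
$$f_d(x)-f_d(c)\le\lambda[f_0(x)-f_0(c)]\qquad(0\le x\le1), \tag{4.2}$$
where the case $x=1$ follows by taking limits. Taking expectations gives
$$Ef_d(p_i)-f_d(c)\le\lambda(V_i-V^\circ)\le0, \tag{4.3}$$
which is (3.3).

Finally, suppose that (4.1) fails for some $d$. Then the derivative of $\phi=f_d\circ f_0^{-1}$ is not nonincreasing on $(0,f_0(1))$, so $\phi$ is not concave there. We can thus give $p_1$ a two-point distribution in $(0,1)$ for which
$$Ef_d(p_1)>\phi(Ef_0(p_1)).$$
Define $c$ by $f_0(c)=Ef_0(p_1)$, and let all other machines be known to equal $c$. Then $V^\circ=f_0(c)$ and $Ef_d(p_1)>f_d(c)$. By (2.3), switching from a known machine to Machine 1 after stage $d$ yields more than $V^\circ$. So (d) fails. ∎

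We next determine all optimal strategies. The case $N=1$ is omitted, since it only requires a machine with the largest mean.

**Theorem 4.2.** *Let $A$ be tail-dominant with $N\ge2$. Assume (2.2) and $0<V^\circ<\infty$, and define $c$ by $f_0(c)=V^\circ$. A strategy is optimal if and only if, within the horizon, it has one of the following forms.*

*(i) It uses only machines known to equal $c$.*

*(ii) It uses such machines for $d\ge0$ stages, and thereafter a single unknown machine with $V_i=V^\circ$, where $f_d$ is a positive multiple of $f_0$.*

**Remark.** In (ii), a positive $d$ requires $N=\infty$ and $\alpha_{k+d}=\beta\alpha_k$ for all $k$ and some $\beta>0$. If no machine is known to equal $c$, then no optimal strategy switches within the horizon.

**Proof.** By (2.3), the listed strategies have payoff $V^\circ$, so they are optimal by Theorem 4.1.

Conversely, let $\sigma$ be optimal. By (2.2) and Theorem 4.1, it is also optimal for the product of the marginals, so we assume independence. If $c=1$, the payoff $f_0(1)$ requires every machine used within the horizon to be known to equal 1. This is form (i).

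Let $c<1$. Identify all machines known to equal $c$ with Machine 0. If $N<\infty$, let $\sigma$ use Machine 0 after stage $N$. By (4.3) and Theorem 3.2, no strategy for Machines $0,\dots,m$ earns more than $f_0(c)$.

We first note when equality can hold in (4.3). If $f_d$ is not a multiple of $f_0$, then $f_0'/f_d'$ is analytic, monotone and nonconstant, and hence strictly monotone. Then (4.2) is strict for every $x\ne c$ with $f_0(x)<\infty$. Thus, for an unknown machine and $d<N$,
$$Ef_d(p_i)=f_d(c)\quad\Longrightarrow\quad V_i=V^\circ\ \text{ and }\ f_d\text{ is a positive multiple of }f_0. \tag{4.4}$$

Every $i\in J(\sigma)$ has $u_i(1)<1$. Otherwise, convexity and $E(p_i/c-1)^2>0$ would give $u_i(k)>1$ for all $k\ge2$, and so $V_i>V^\circ$. It follows that (2.5) is strict once Machine $i$ has been used.

Suppose that some members of $J(\sigma)$ have infinite turning times, and replace all of them by Machine 0. The remaining factors in (2.4) are positive, so the payoff strictly increases. This is impossible. Hence every $i\in J(\sigma)$ is rising, has $r_i\ge1$, and has a finite turning time $\tau_i\le N$. Such a machine is unknown, because a known rising machine has $V_i>V^\circ$.

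If $J(\sigma)$ is empty, we have form (i). Two cases remain.

*Case 1: $J(\sigma)=\{j\}$.* Let $t_s$ be the stage of the $s$th use of Machine $j$, with $t_s=\infty$ if there is none. Put $\Delta_s=u_j(s)-u_j(s-1)$ and $d=\tau_j-r_j<N$.

The sequence $t_s-s$ is nondecreasing and equals $d$ at $s=r_j$. Also, $\Delta_s<0$ for $s\le r_j$ and $\Delta_s\ge0$ for $s>r_j$. Therefore $\Delta_sW(t_s)\le\Delta_sW(d+s)$ for every $s$. By (3.6),
$$0=V(\sigma)-f_0(c)=\sum_s\Delta_sW(t_s)\le\sum_s\Delta_sW(d+s)=c^d[Ef_d(p_j)-f_d(c)]\le0 .$$
Equality holds throughout. By (4.4), $V_j=V^\circ$ and $f_d=\beta f_0$ for some $\beta>0$. Moreover,
$$W(t_s)=W(d+s)\qquad\text{whenever }\Delta_s\ne0. \tag{4.5}$$

Suppose that $N<\infty$. Comparing degrees gives $d=0$. We have $\Delta_N>0$, since otherwise convexity would give $u_j(k)<1$ for $1\le k\le N$, and so $V_j<V^\circ$. Now (4.5) gives $W(t_N)>0$, that is, $t_N\le N$. Thus Machine $j$ is used throughout.

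Suppose that $N=\infty$. There are arbitrarily large $s$ with $\Delta_s>0$ and $\alpha_{d+s}>0$, and for these (4.5) gives $t_s\le d+s$. Hence $t_s-s\le d$ for every $s$. To obtain form (ii), it remains to show that $t_1\ge d+1$, which is trivial if $d=0$.

Let $d\ge1$. If $\alpha_d=0$, then $f_{d-1}(x)=\beta xf_0(x)$, so $f_0'/f_{d-1}'\to\infty$ as $x\downarrow0$. This is impossible, because that ratio is nondecreasing. Therefore $\alpha_d>0$, and $W(t)>W(d+1)$ for all $t\le d$. Since $\Delta_1\ne0$, (4.5) gives $t_1\ge d+1$.

*Case 2: $J(\sigma)$ has at least two members.* Their turning times are distinct, because Machine $i$ is used at stage $\tau_i$. In (3.4), the left side equals $f_0(c)$, every payoff on the right is at most $f_0(c)$, and $\theta_j>0$. So $\sigma_\infty$ also has payoff $f_0(c)$.

Passing to $\sigma_\infty$ does not move the uses of the other members of $J(\sigma)$. Repeat this step until only the member $i$ with the smallest turning time remains. By Case 1, Machine $i$ is used at every stage within the horizon from its first use onward. But another member $j$ of $J(\sigma)$ is used at stage $\tau_j$, and $\tau_i<\tau_j\le N$. This contradiction excludes Case 2. ∎

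The following examples show the extent of the tail-dominant class.

**Example 4.1.** Multiplication of power series gives the standard identity
$$x^3(f_0''f_d'-f_0'f_d'')=\sum_{1\le i<j}ij(j-i)(\alpha_j\alpha_{i+d}-\alpha_i\alpha_{j+d})x^{i+j}.$$
Suppose that $A$ is log-concave, so that $\alpha_{k+1}^2\ge\alpha_k\alpha_{k+2}$ and no zero lies between positive terms. Then every summand is nonnegative, and $A$ is tail-dominant. This recovers the geometric cases of [5] and, for sequences satisfying (2.1), the superregular case of [4].

If instead $A$ is positive, log-convex and not geometric, the sum is negative for $d=1$. For every such sequence, including $\alpha_k=1/k$, some independent prior makes switching necessary.

**Example 4.2.** The nonincreasing sequence $A=(3,3,1,1,0,\dots)$ is not log-concave. Here $f_0'=3+6x+3x^2+4x^3$, and
$$\frac{f_0'}{f_1'}=1+\frac{4}{3/x+2/(1+x^2)},\qquad\frac{f_0'}{f_2'}=3+2x^2+\frac{x^2}{1+2x},\qquad\frac{f_0'}{f_3'}=f_0'.$$
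All three ratios increase, so a single machine is optimal under every independent prior.

For the tail $(3,1,1,0,\dots)$, however, the first ratio in (4.1) is $(3+2x+3x^2)/(1+2x)$, which decreases near 0. The single-machine property is thus not inherited by tails.

**Example 4.3.** Every discount sequence supported in $\{L,\dots,2L\}$ is tail-dominant. To see this, fix $x\in(0,1)$ and define, for real $0\le y<N$,
$$R_x(y)=\frac{\sum_{k>y}(k-y)^2\alpha_kx^k}{\sum_{k>y}(k-y)\alpha_kx^k}.$$
The derivative of $\log(f_0'/f_d')$ is $[R_x(0)-R_x(d)]/x$. So (4.1) is equivalent to $R_x(d)\le R_x(0)$ for all $x\in(0,1)$ and all integers $1\le d<N$.

Suppose that no reward falls strictly between integers $g$ and $h$, where $0\le g<h\le N$. Let $\mu$ and $v$ be the mean and variance of the distribution proportional to $\alpha_kx^k$ on $k\ge h$. Then
$$R_x(y)=\mu-y+\frac{v}{\mu-y}\qquad(g\le y\le h,\ y<N). \tag{4.6}$$
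This function is convex on $[g,h]$ if $h<N$, and is decreasing if $h=N$.

Now take $L$ to be the first rewarded stage, with $N\le2L$. If $N=L$, then $R_x$ is decreasing. Otherwise, for $L\le y<N$,
$$R_x(y)\le N-y\le L\le R_x(0).$$
Convexity on $[0,L]$ extends the bound $R_x(y)\le R_x(0)$ to the remaining $y$.

The endpoint $2L$ cannot be increased. If rewards are paid only at stages $L$ and $N>2L$, then $f_0'/f_L'\to\infty$ as $x\downarrow0$, and (4.1) fails. Thus, with exactly two rewarded stages $L<N$, a single machine is optimal under every independent prior if and only if $N\le2L$. The sizes of the two rewards play no part.

**Example 4.4.** Let $A$ be tail-dominant and let $b\ge2$ be an integer. Pay $\alpha_k$ at stage $bk$ and nothing at other stages. For the new sequence, the function of Example 4.3 satisfies
$$\tilde R_x(bd)=bR_{x^b}(d)\le bR_{x^b}(0)=\tilde R_x(0).$$
Formula (4.6) extends this bound to the points between multiples of $b$, so the new sequence is tail-dominant. In particular, the theorem of Berry and Viscusi remains true when geometrically discounted rewards are paid periodically and switching is allowed between payments.

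## 5. Conclusions

For independent or negatively dependent machines, and discount sequences satisfying (2.1), tail dominance is exactly the condition under which a single machine is optimal for every prior. It does not depend on the number of machines. When it fails, one known machine, one two-point prior and one switch suffice to show the failure.

Even then, the best single machine secures at least half of the optimal payoff. This guarantee cannot be improved, and no guarantee uniform in the number of machines holds under unrestricted dependence.

## References

[1] O. Ben-Porat, L. Cohen, L. Leqi, Z. C. Lipton and Y. Mansour, Modeling attrition in recommender systems with departing bandits, Proc. AAAI Conference on Artificial Intelligence (2022); arXiv:2203.13423.

[2] D. A. Berry, A Bernoulli two-armed bandit, Ann. Math. Statist. 43 (1972) 871–897.

[3] D. A. Berry and B. Fristedt, Bernoulli one-armed bandits—arbitrary discount sequences, Ann. Statist. 7 (1979) 1086–1105.

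[4] D. A. Berry and B. Fristedt, Maximizing the length of a success run for many-armed bandits, Stochastic Process. Appl. 15 (1983) 317–325.

[5] D. A. Berry and W. K. Viscusi, Bernoulli two-armed bandits with geometric termination, Stochastic Process. Appl. 11 (1981) 35–45.

[6] J. C. Gittins, Bandit processes and dynamic allocation indices, J. Roy. Statist. Soc. Ser. B 41 (1979) 148–177.

[7] G. Keinan and O. Ben-Porat, Churn-aware recommendation planning under aggregated preference feedback, arXiv:2507.04513 (2025).

[8] E. L. Lehmann, Some concepts of dependence, Ann. Math. Statist. 37 (1966) 1137–1153.

[9] J. W. Pratt, Risk aversion in the small and in the large, Econometrica 32 (1964) 122–136.
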